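# HALF-SAMPLE CERTIFICATION: NEAR-OPTIMAL LABEL COST FOR STABLE CORPUS DECISIONS UNDER GAUSSIAN PROXY MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cheap proxy signals can reduce the number of reference judgments needed to certify that a corpus mean exceeds a threshold. The usual route is to learn a predictor from the proxies and correct its errors. We ask for the least cost by any route, when items are drawn uniformly, responses are bounded, and the error guarantee must hold for every corpus. Consider any Gaussian model of the responses that stays well inside their range, with otherwise arbitrary covariance. We determine the least model-averaged cost up to factors polylogarithmic in the corpus size and inverse error level. The comparison is with all *stable* procedures, whose guarantee survives reporting errors of total size one. The answer is given by a convex program over unbiased linear weights. It is attained through a new certificate, which turns any bounded unbiased estimator into a finite-sample confidence bound using half-samples and a few worst-case insertions. On a binary model with margin $d$, our procedure needs $\widetilde O(d^{-3/2})$ judgments, whereas every supermartingale betting procedure needs $\Omega(d^{-2})$, however it learns. The results concern label cost, not computation.

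## 1 INTRODUCTION

An aggregate conclusion about a corpus rarely requires a reference judgment for every record. Prediction-powered inference saves judgments by correcting cheap predictions with a labeled sample (Angelopoulos et al., 2023). Foveal Search (Anonymous) carries this idea to sequential threshold decisions. It learns a combination of proxies while betting on the residuals, and bounds its own cost through a residual variance and a calibration allowance.

That analysis leaves the underlying question open. Given what the proxies say about the responses, how many judgments does a certified decision require? Prediction error does not settle this. Proxies may imply that certain responses cancel without revealing any one of them, and a sample can check such cancellations long before it can support a predictor.

We answer the question for Gaussian response models. These include any proxy table with Gaussian coefficients and correlated Gaussian residuals, subject to a range condition. The model is used only to measure cost: correctness is required for every bounded corpus. Among procedures that tolerate one unit of total reporting error, linear weights chosen without looking at any response are optimal up to logarithmic factors (Theorem 4).

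The difficulty is to certify such weights. They depend on the whole sampled set, so the estimate has no evident martingale structure. Off the model, its mean may also rest on rare samples that repetition would not reveal. We show that, with high probability, every event that is not too rare can be reached from many halves of a doubled sample by adding logarithmically many items. Those items need no judgments, because worst-case values can stand in for them. The resulting confidence bound is valid for any bounded unbiased estimator (Theorem 1).

The gain over betting can be polynomial, already for binary labels that are exactly linear in the proxies (Theorem 5).

## 2 PROBLEM FORMULATION

The corpus is $E=\{1,\dots,N\}$, with $N\ge2$ and responses $y\in[-1,1]^N$. Binary labels are the case $y_i=\pm1$. Put $u=(1/N,\dots,1/N)$ and $\mu=u^\top y$. For $\tau\in(-1,1)$, the verdict is $\mathbf 1\{\mu>\tau\}$.

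A procedure reads responses in uniformly random order, may use its own randomness, and returns a verdict after $T\le N$ judgments. Fix $\delta\le1/10$. The procedure is **$\delta$-correct** if it errs with probability at most $\delta$ for every $y$.

A $\delta$-correct procedure is **stable** if the same error bound holds under the following interference whenever $|\mu-\tau|>1/N$. A possibly randomized adversary sees $y$ and the query order, and reports $\tilde y\in[-1,1]^N$ in place of $y$, subject to $\|\tilde y-y\|_1\le1$.

A **model** is a random corpus $y=m+g\in[-1,1]^N$, with a known center $m\in[-1,1]^N$ and a known matrix $K\succeq0$. We require $K_{ii}\le1$, $Ku=0$, and

$$
\mathbb P(|w^\top g|>t)\le3e^{-t^2/2}\quad\text{for all }t>0\text{ and }\|w\|_K:=\sqrt{w^\top Kw}\le1. \tag{1}
$$

Thus $\mu=u^\top m$ almost surely. We assume that the margin $d=|u^\top m-\tau|$ is at least $1/N$.

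A model is **Gaussian** if $\|m\|_\infty\le1/2$ and $g$ is $\mathcal N(0,K)$ conditioned on $\|g\|_\infty\le1/4$, an event required to have probability at least $19/20$. Such a $g$ satisfies (1).

The proxies enter through $(m,K)$. For a proxy table $Z$, take $y=Z\beta+e$ with $(\beta,e)$ jointly Gaussian. Conditioning on the corpus mean gives a Gaussian law with $Ku=0$, and the definition asks that this law stay inside the response range.

A **$p$-sample** contains each item independently with probability $p$. It is obtained by reading a $\operatorname{Bin}(N,p)$ number of items. Below, $c,C,C_0$ are positive absolute constants.

## 3 HALF-SAMPLE CERTIFICATION

The method first chooses weights that are accurate under the model. It then certifies the resulting estimate without trusting the model.

### 3.1 Choosing the Weights

For $S\subseteq E$, let

$$
B_S=\{w\in\mathbb R^N:\ w\text{ vanishes off }S,\ \|w\|_K\le1,\ \|w\|_\infty\le1\}.
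$$

For an integer budget $1\le n\le N$, let $S$ be an $(n/N)$-sample and define

$$
\omega(n)=\min\{\rho:\ \text{some rule }w(\cdot)\text{ has }\mathbb E\,w(S)=u\text{ and }w(S)\in\rho B_S\text{ for all }S\}. \tag{2}
$$

This convex program involves no responses. An optimal rule gives the estimator

$$
X(S,y_S)=u^\top m+w(S)^\top(y-m), \tag{3}
$$

which is unbiased for every corpus. Define

$$
n_K(x)=\min\{n:\omega(n)\le x\},
$$

with $n_K(x)=N$ for $x<1/N$.

Summing the coordinates of $\mathbb E\,w(S)=u$ gives $\omega(n)\ge1/n$, with equality at $n=N$. Averaging a rule over random subsamples shows that $\omega$ is nonincreasing.

For example, suppose $K\preceq\sigma^2I$. Equal weights proportional to $1/\max(|S|,n)$ give $\omega(n)\le3\max(\sigma/\sqrt n,1/n)$. This recovers the familiar budget of order $\sigma^2/d^2+1/d$ for a known predictor.

### 3.2 Constructing the Certificate

Let $X(S,y_S)$ be any real statistic intended for a $p$-sample, where $p\le1/2$. Acquire a $2p$-sample $W$ and fix an integer $k$. For $H\subseteq W$, put

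$$
X^-(H)=\inf\{X(H\cup I,(y_H,z)):\ I\subseteq E\setminus H,\ |I|\le k,\ z\in[-1,1]^I\}.
$$

Now let $H$ be a uniformly random subset of $W$, and define

$$
q=\min\{x:\ \mathbb P(X^-(H)\le x\mid W)\ge e^{-k}\}, \tag{4}
$$

allowing $q=-\infty$. Computing $q$ requires only the responses in $W$.

The procedure accepts a list of $J$ models, which may differ in covariance, margin and verdict. Write $\Lambda=\log(NJ/\delta)$.

**Algorithm 1: Half-Sample Certification**

1. Set $k=\lceil48\log(5NJ/\delta)\rceil+2$.
2. For each listed model, set $n=n_K(d/(C_0\Lambda))$. Skip the model if $n>N/2$. Otherwise draw a checkpoint $M\sim\operatorname{Bin}(N,2n/N)$.
3. Read items in one common random order. At a model's checkpoint, compute (4) from the first $M$ items and that model's estimator (3).
4. If $u^\top m>\tau$ and $q>\tau+2\omega(n)$, return $1$. If $u^\top m<\tau$, run the same test on $(-y,-m,-\tau)$ and return $0$ when it succeeds.
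5. If no test succeeds, read every item and return the observed verdict.

## 4 THEORETICAL ANALYSIS

We establish validity, bound the cost of Algorithm 1, and then match that bound from below. Proofs appear in Appendices A–D.

### 4.1 Decision Correctness

**Theorem 1 (A certificate for any estimator).** *Fix a corpus $y$, a rate $0<p\le1/2$, and a statistic $X$. Suppose a $p$-sample satisfies $\mathbb P(X\le\mu+\gamma)\ge\varepsilon>0$. If $k\ge48\log(1/(\varepsilon\delta))+2$, then*

$$
\boxed{\ \mathbb P(q\le\mu+\gamma)\ge1-\delta.\ }
$$

*If $X$ is unbiased and $|X-\mu|\le R$, the hypothesis holds for every $\gamma>0$ with $\varepsilon=\gamma/(R+\gamma)$.*

The range $R$ enters only through a logarithm, and validity requires no smoothness of $X$. For instance, let an arbitrary deterministic learner produce $f_i\in[-1,1]$ from the judgments in $S\setminus\{i\}$. Then

$$
\frac1N\sum_{i\in E}f_i+\frac1{Np}\sum_{i\in S}(y_i-f_i)
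$$

is bounded and unbiased. It therefore receives a valid bound, although each judgment trains the predictions for all the others.

**Proposition 1 (Stable validity).** *For every list of models, Algorithm 1 is $\delta$-correct and stable.*

### 4.2 Completion Within a Budget

**Theorem 2 (Upper bound).** *If $C_0$ is sufficiently large, then under each listed model, Algorithm 1 satisfies*

$$
\mathbb E[T]\le2\,n_K\!\left(\frac d{C_0\Lambda}\right)+1.
$$

*The bound persists if the responses deviate from that model by any vector of $\ell_1$ norm at most one.*

Only the tail condition (1) is needed here. The last sentence allows unknown margins to be handled by a grid. The centers obtained by conditioning one Gaussian law on its corpus mean lie on a line, and $O(N)$ points cover its part inside $[-1,1]^N$ to this accuracy.

### 4.3 The Cost of Any Stable Procedure

**Theorem 3 (Lower bound).** *Let a $\delta$-correct procedure have expected cost $\mathbb E[T]$ under a Gaussian model with margin $d$.*

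*(a) If the procedure is stable, then $\mathbb E[T]\ge n_K(120d)/12$.*

*(b) Without stability, every integer $n$ with $10\,\mathbb E[T]\le n\le N$ satisfies $\omega_0(n)\le\max(60d,2/n)$. Here $\omega_0$ is the infimum in (2) after removing the constraint on $\|w\|_\infty$.*

Thus any cheap certified decision, however it is reached, implies an accurate unbiased linear estimator. Stability is what forces the weights of that estimator to be small.

### 4.4 Optimal Expected Verification Cost

Let $C^*$ be the infimum of $\mathbb E[T]$ under a given model, over all stable $\delta$-correct procedures. These competitors may be designed for that model alone.

**Theorem 4 (Optimal label cost).** *For every Gaussian model,*

$$
\boxed{\ \frac{c\,n_K(d)}{\log N}\ \le\ C^*\ \le\ C\log^3(N/\delta)\,n_K(d).\ }
$$

*Moreover, Algorithm 1 has expected cost at most $C\Lambda^3C^*$ simultaneously under all Gaussian models in its list.*

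No assumption is made on the rank or conditioning of $K$.

## 5 COMPARISON WITH BETTING

Call a procedure for binary corpora a **betting procedure** if it is $\delta$-correct on them and returns $1$ only in the following cases:

- The observed labels force that verdict.
- A nonnegative process starting at $1$ has reached $1/\delta$. Given the procedure's random seed, this process must be a supermartingale under every binary corpus with $\mu\le\tau$.

This class contains Foveal Search and its variants with any predictable learner, betting fractions and mixture.

**Theorem 5 (Polynomial separation).** *Fix $\delta\le1/10$. For every sufficiently small $d$, there is a binary model with margin $d$ whose labels are exactly linear in $\Theta(d^{-2})$ proxies, under which*

$$
\mathbb E[T]=O\big(d^{-3/2}\sqrt{\log(1/d)}\big)\ \text{ for Algorithm 1 given that model},
$$

$$
\mathbb E[T]=\Omega(d^{-2})\ \text{ for every betting procedure}.
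$$

In the construction (Appendix E), each proxy contrasts two equal groups with opposite labels, and it is unknown which group is positive. Predicting most labels requires visiting most contrasts. Certifying the mean requires only seeing both sides of about $1/d$ of them, up to a logarithm.

## 6 RELATED WORK

**Prediction-assisted estimation.** Prediction-powered inference and its multiple-predictor form (Angelopoulos et al., 2023; Cowen-Breen et al., 2026) construct particular estimators. Mani et al. (2025) compute the finite-sample cost of tuning one. Lee and Kim (2026) prove asymptotic efficiency among regular estimators for score-calibrated predictors. Theorem 4 is a finite-sample comparison with all stable procedures, including budgets too small for learning. Requiring design unbiasedness while measuring accuracy under a model goes back to Godambe and Joshi (1965).

**Sequential inference.** Foveal Search builds on betting methods (Waudby-Smith and Ramdas, 2024; Csillag et al., 2025). Ramdas et al. (2022) showed, for exchangeability, that supermartingales can fail where other sequential tests succeed. Appendix E uses their idea of switching between null laws. Zhu and Duchi (2026) use leave-one-out multipliers in finite-sample mean tests. Using pairs of observations when prediction is too hard is familiar from Robins et al. (2008) and Kong and Valiant (2018).

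**Resampling and concentration.** Random subsets of a sample were used for inference by Hartigan (1969), and an extreme pseudo-observation appears in the mean test of Gaffke (2005). The HulC (Kuchibhotla et al., 2024) uses independent replicates. Under the hypothesis of Theorem 1 it would need on the order of $1/\varepsilon$ of them, whereas we double the sample once. Lemma 1 uses an entropy coupling in the style of Marton (1986). It resembles reverse hypercontractivity (Mossel et al., 2013), but replaces fresh samples by a few insertions, in the spirit of Friedgut (1999).

**Optimal linear rules.** Proving near-optimality of linear estimators through a least favorable shift follows Donoho (1994). Here validity must hold over the entire cube, and the bias is averaged over the random sample.

## 7 CONCLUSION

Under a Gaussian proxy model, the label cost of a stable certified decision is determined, up to logarithms, by a convex program over unbiased weights. Half-sample certification attains that cost while remaining valid for every bounded corpus.

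Our constants are large, and we give no polynomial-time implementation. Matching bounds without stability, for general binary models, or under proxy-guided acquisition remain open.

## REFERENCES

A. Angelopoulos, S. Bates, C. Fannjiang, M. Jordan, T. Zrnic. Prediction-powered inference. *Science*, 2023.

Anonymous. Foveal Search: Learning proxy combinations for certified corpus decisions. Research manuscript.

C. Cowen-Breen et al. Multiple-prediction-powered inference. *ICLR*, 2026.

D. Csillag, C. Struchiner, G. Goedert. Prediction-powered e-values. *ICML*, 2025.

D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.

E. Friedgut. Sharp thresholds of graph properties, and the k-SAT problem. *J. Amer. Math. Soc.*, 1999.

N. Gaffke. Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Math. Methods Statist.*, 2005.

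V. Godambe, V. Joshi. Admissibility and Bayes estimation in sampling finite populations I. *Ann. Math. Statist.*, 1965.

J. Hartigan. Using subsample values as typical values. *JASA*, 1969.

W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

A. Kuchibhotla, S. Balakrishnan, L. Wasserman. The HulC: Confidence regions from convex hulls. *JRSS B*, 2024.

S. Y. Lee, J. K. Kim. Statistical optimality of prediction-powered inference. arXiv:2606.08730, 2026.

P. Mani, P. Xu, Z. Lipton, M. Oberst. No free lunch: Non-asymptotic analysis of prediction-powered inference. arXiv:2505.20178, 2025.

K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory*, 1986.

E. Mossel, K. Oleszkiewicz, A. Sen. On reverse hypercontractivity. *GAFA*, 2013.

A. Ramdas, J. Ruf, M. Larsson, W. Koolen. Testing exchangeability: Fork-convexity, supermartingales and e-processes. *Int. J. Approx. Reason.*, 2022.

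J. Robins, L. Li, E. Tchetgen, A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.

R. T. Rockafellar. *Convex Analysis*. Princeton, 1970.

I. Waudby-Smith, A. Ramdas. Estimating means of bounded random variables by betting. *JRSS B*, 2024.

Y. Zhu, J. Duchi. Finite-sample nonparametric mean tests: Leave-one-out duality and asymptotic optimality. arXiv:2609.05360, 2026.

## APPENDIX A: VALIDITY

Write $\mathrm{KL}$ for relative entropy and $\mathrm{kl}$ for its Bernoulli version.

**Lemma 1 (Reaching a rare event).** *Suppose a $p$-sample, with $0<p\le1/2$, belongs to a family $\mathcal A$ with probability at least $\varepsilon$. Put $\ell=\log(1/(\varepsilon\delta))$ and let $k\ge48\ell+2$. Let $\mathcal A^+$ consist of the sets that become members of $\mathcal A$ after adding at most $k$ items. If $H$ is a uniform subset of a $2p$-sample $W$, then with probability at least $1-\delta$,*

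$$
\mathbb P(H\in\mathcal A^+\mid W)\ge e^{-k}.
$$

*Proof.* Let $\mathcal B$ be the family of sets $W$ for which the inequality fails, and suppose it has probability greater than $\delta$.

*The coupling.* We couple a $p$-sample $S'$ conditioned on $\mathcal A$ with a $2p$-sample $W'$ conditioned on $\mathcal B$. Process the items in order. Let $a_i$ and $b_i$ be the conditional probabilities of including item $i$ in $S'$ and $W'$, each given its own earlier coordinates. Draw a fresh uniform $U_i\in[0,1]$. Include $i$ in $S'$ if $U_i\le a_i$, and in $W'$ if $U_i\le b_i$. Set $H'=S'\cap W'$.

Conditioning on an event of probability $\alpha$ has relative entropy $\log(1/\alpha)$. The chain rule therefore gives

$$
\sum_i\mathbb E\big[\mathrm{kl}(a_i\|p)+\mathrm{kl}(b_i\|2p)\big]\le\ell. \tag{5}
$$

*One coordinate.* Drop the index and put $\Delta=(\sqrt{2a}-\sqrt b)^2$. Since $\mathrm{kl}(x\|z)\ge(\sqrt x-\sqrt z)^2$,

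$$
\Delta\le4\,\mathrm{kl}(a\|p)+2\,\mathrm{kl}(b\|2p). \tag{6}
$$

Reading $0/0$ as $0$, we claim that

$$
(a-b)_+\le6\Delta,\qquad \frac{(2\min(a,b)-b)^2}{b}\le6\Delta. \tag{7}
$$

If $a\le b$, the first quantity vanishes. The second equals $\Delta(\sqrt{2a}+\sqrt b)^2/b\le(1+\sqrt2)^2\Delta$. If $a>b$, both quantities are at most $a$, and $\Delta\ge(\sqrt2-1)^2a$. This proves (7).

*Insertions.* Given the past, item $i$ falls in $S'\setminus W'$ with probability $(a_i-b_i)_+$. By (5)–(7), $\mathbb E|S'\setminus W'|\le24\ell$. Since $S'=H'\cup(S'\setminus W')$, Markov's inequality shows that $(W',H')$ lies in $\mathcal G=\mathcal B\times\mathcal A^+$ with probability at least $1/2$.

*Entropy.* Under the law of $(W,H)$, items are independent. Each enters $W$ with probability $2p$ and then enters $H$ with probability $1/2$. Given the full past of the coupling, the divergence of one coordinate of $(W',H')$ from this law is

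$$
\mathrm{kl}(b\|2p)+b\,\mathrm{kl}\!\left(\frac{\min(a,b)}b\,\Big\|\,\frac12\right)\le\mathrm{kl}(b\|2p)+6\Delta.
$$

Here we used $\mathrm{kl}(x\|1/2)\le(2x-1)^2$ and (7). The chain rule, convexity, (5) and (6) give

$$
\mathrm{KL}\big((W',H')\,\|\,(W,H)\big)\le24\ell.
$$

Let $\alpha=\mathbb P((W,H)\in\mathcal G)$. Data processing yields $\frac12\log(1/\alpha)-\log2\le24\ell$, so $\alpha\ge e^{-48\ell}/4>e^{-k}$. But the definition of $\mathcal B$ gives $\alpha\le e^{-k}$, a contradiction. ∎

**Proof of Theorem 1.** Apply Lemma 1 to $\mathcal A=\{S:X(S,y_S)\le\mu+\gamma\}$. The infimum defining $X^-$ includes the true values of the inserted items. Hence $H\in\mathcal A^+$ implies $X^-(H)\le\mu+\gamma$, and the claim follows from (4).

For the last statement, put $\alpha=\mathbb P(X\le\mu+\gamma)$. Then $0=\mathbb E[X-\mu]\ge-R\alpha+\gamma(1-\alpha)$. ∎

**Proof of Proposition 1.** Consider the test for a positive model, and write $\omega=\omega(n)\ge1/N$. For every corpus, (3) is unbiased and

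$$
|X-\mu|=|(w(S)-u)^\top(y-m)|\le2(N\omega+1)\le4N\omega.
$$

Apply Theorem 1 with $\gamma=\omega$, $\varepsilon=1/(5N)$ and level $\delta/J$. Except with probability $\delta/J$, the true responses give $q\le\mu+\omega$.

Reporting errors of total size one change every $X^-(H)$, and hence $q$, by at most $\omega$. Outside the exceptional event, the test therefore succeeds only if $\mu>\tau$. Negative models are symmetric, and a union bound covers the list. Full verification is correct for exact reports, and also for perturbed reports when $|\mu-\tau|>1/N$. ∎

## APPENDIX B: THE UPPER BOUND

**Proof of Theorem 2.** If the model is skipped, then $T\le N<2n$. Otherwise assume by symmetry that $u^\top m=\tau+d$, and write $\omega=\omega(n)\le d/(C_0\Lambda)$. Define $t>0$ by

$$
t^2/2=k+k\log(N+1)+\log(3N).
$$

Both $k$ and $t$ are $O(\Lambda)$. Choose $C_0$ so that $t+2k+3<C_0\Lambda$.

Call $H$ *bad* if $|w(H\cup I)^\top g|>t\omega$ for some $I$ with $|I|\le k$. There are at most $(N+1)^k$ such sets $I$. The constraint $\|w(S)\|_K\le\omega$ holds for every $S$, including atypical ones. So (1) shows that each fixed $H$ is bad with probability at most

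$$
3(N+1)^ke^{-t^2/2}=e^{-k}/N.
$$

The sample $W$ is independent of $g$. By Markov's inequality, with probability at least $1-1/N$, the fraction of bad subsets of $W$ is less than $e^{-k}$.

Suppose $H$ is not bad. With the true responses, every admissible $I$ gives $X(H\cup I)\ge\tau+d-t\omega$. Changing the values on $I$ lowers this by at most $2k\omega$. Hence, on the event above,

$$
q\ge\tau+d-(t+2k)\omega>\tau+3\omega.
$$

A deviation of $\ell_1$ norm one lowers $q$ by at most $\omega$, so the test still succeeds and $T\le M$. Thus $\mathbb E[T]\le\mathbb E[M]+N\cdot(1/N)=2n+1$. ∎

## APPENDIX C: THE LOWER BOUND

Put $\|h\|_S=\sup_{w\in B_S}w^\top h$.

**Lemma 2 (Duality).** *For an $(n/N)$-sample $S$,*

$$
\omega(n)=\max\{u^\top h:\ \mathbb E\|h\|_S\le1\}. \tag{8}
$$

*Also, $\|h\|_S\ge|h_i|$ for each $i\in S$, and*

$$
\|h\|_S=\min\{\|v\|_K+\|b\|_1:\ v,b\text{ vanish off }S,\ h=Kv+b\text{ on }S\}. \tag{9}
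$$

*If the constraint on $\|w\|_\infty$ is removed, the same holds for $\omega_0$, with $b=0$ in (9) and $\min\varnothing=\infty$.*

*Proof.* Since $K_{ii}\le1$, the coordinate vectors $\pm e_i$ belong to $B_S$ for $i\in S$. This gives $\|h\|_S\ge|h_i|$. It also shows that the symmetric convex set

$$
\mathcal W=\{\mathbb E\,w(S):w(S)\in B_S\text{ for all }S\}
$$

contains a neighborhood of $0$. Its gauge at $u$ is $\omega(n)$, and its support function is $\mathbb E\|h\|_S$. The Hahn–Banach theorem gives (8).

Within $\mathbb R^S$, the set $B_S$ is the intersection of two closed convex sets with $0$ in their interiors. The support function of such an intersection is the infimal convolution of the two support functions, and the infimum is attained (Rockafellar, 1970, Corollary 16.4.1). The cube has support function $\|b\|_1$. The set $\{\|w\|_K\le1\}$ has support function $\|v\|_K$ at $(Kv)_S$, and $+\infty$ at vectors not of this form. This proves (9) and its variant. ∎

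**Proof of Theorem 3.** By symmetry, assume $u^\top m=\tau+d$. A verdict given at $T=0$ does not depend on $y$, so each of the two has probability at most $\delta$. Hence $\mathbb E[T]\ge0.8$.

Fix an integer $n$ with $10\,\mathbb E[T]\le n\le N$. Put $p=n/N$ and $\omega=\omega(n)$. Draw $M\sim\operatorname{Bin}(N,p)$ independently, and let $S$ be the first $M$ items of the query order.

*Step 1: the procedure accepts within $S$.* Since $T$ and $M$ are independent,

$$
\mathbb P(T>M)\le\mathbb E[T]\;\mathbb E\frac1{M+1}\le\frac{\mathbb E[T]}{p(N+1)}\le0.1.
$$

Let $\mathcal E[z]$ be the event that $z_S\in[-1,1]^S$ and the procedure, given reports $z$, returns $1$ within $M$ queries. It depends on $z$ only through $z_S$. From now on, let $g\sim\mathcal N(0,K)$ be unconditioned. Then

$$
\mathbb P(\mathcal E[m+g])\ge0.95\,(1-0.1-\delta)\ge0.76. \tag{10}
$$

*Step 2: a bounded shift.* If $\omega\ge2/n$, use (8) to choose $h$ with $u^\top h=\omega/20$ and $\mathbb E\|h\|_S\le1/20$. Otherwise let every coordinate of $h$ equal $1/(20n)$. Then $\mathbb E\|h\|_S\le\mathbb E\|h_S\|_1=1/20$ as well.

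Call $S$ *good* if $\|h\|_S\le1/5$. This has probability at least $3/4$. Let $D=\{i:|h_i|>1/5\}$, and let $h'$ be $h$ with its coordinates in $D$ set to zero. Good samples avoid $D$, so

$$
\frac1{20}\ge\sum_{i\in D}|h_i|\,\mathbb P(S\cap D=\{i\})\ge\frac{3p}4\sum_{i\in D}|h_i|.
$$

In the first case, this gives $u^\top h'\ge\omega/20-1/(15n)\ge\omega/60$. In the second, $D$ is empty and $u^\top h'=1/(20n)\ge\omega/60$.

*Step 3: hiding the shift.* Suppose $\omega>60(d+1/N)$. Whenever $\|g\|_\infty\le1/4$, the corpus $y'=m+g-h'$ lies in $[-1,1]^N$ and has mean below $\tau-1/N$.

For good $S$, take $v,b$ attaining (9), and let the adversary report $y'+b$. For other $S$, it reports $y'$. The perturbation has $\ell_1$ norm at most $1/5$. On a good $S$, the reports equal $m+g-Kv$. They lie in $[-1,1]$ because $|(Kv)_i|\le\|v\|_K\le1/5$. Stability therefore gives

$$
\mathbb P\big(\mathcal E[m+g-Kv],\ S\text{ good},\ \|g\|_\infty\le1/4\big)\le0.1. \tag{11}
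$$

Given a good $S$, the relative entropy between the laws of $g$ and $g-Kv$ is $\|v\|_K^2/2$. By Pinsker's inequality, their total variation distance is at most $0.1$. So (10) bounds the left side of (11) from below by

$$
0.76-0.25-0.1-0.05=0.36.
$$

This is a contradiction. Hence $\omega(n)\le60(d+1/N)\le120d$.

For (a), take $n=\lfloor10\,\mathbb E[T]\rfloor+1\le12\,\mathbb E[T]$. If $n\le N$, we have shown $n_K(120d)\le n$. If $n>N$, that inequality is immediate.

For (b), suppose $\omega_0(n)>\max(60d,2/n)$, and repeat Steps 2 and 3 with the variant of Lemma 2. Now $b=0$ and $y'$ has mean below $\tau$. Thus (11) follows from $\delta$-correctness alone, and the same contradiction results. ∎

## APPENDIX D: MATCHING THE BOUNDS

**Lemma 3 (Changing the margin).** *For $A\ge1$ and $x\ge1/N$,*

$$
n_K(x/A)\le CA^2(\log N)\,n_K(x).
$$

*Proof.* It suffices to show that, for positive integers $s,n$ with $sn\le N$,

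$$
\omega(sn)\le C\omega(n)\sqrt{\log N/s}. \tag{12}
$$

Indeed, take $n=n_K(x)$ and $s=\lceil C^2A^2\log N\rceil$. The case $sn>N$ is trivial.

For $s\le\log N$, (12) follows from monotonicity. Otherwise write $\omega=\omega(n)$, and let $w$ be an optimal rule. Draw independent $(n/N)$-samples $S_1,\dots,S_s$, and enlarge their union to an $(sn/N)$-sample $S$. Put $\bar w=s^{-1}\sum_jw(S_j)$. Then $\mathbb E\bar w=u$ and $\|\bar w\|_\infty\le\omega$.

The vectors $K^{1/2}w(S_j)$ are independent, have mean zero because $Ku=0$, and have norm at most $\omega$. Hence $\mathbb E\|\bar w\|_K\le\omega/\sqrt s$. By the bounded-differences inequality, except with probability $N^{-4}$,

$$
\|\bar w\|_K\le\big(1+\sqrt{8\log N}\big)\,\omega/\sqrt s.
$$

The number of samples containing a given item is binomial with mean at most one. It exceeds $2+5\log N$ with probability at most $e^{e-1}e^{-2-5\log N}\le N^{-5}$.

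Outside an event of probability $2N^{-4}$, we therefore have $\bar w\in\rho B_S$ with $\rho=C\omega\sqrt{\log N/s}$. Now let $\mathbb E\|h\|_S\le1$. Each item lies in $S$ with probability at least $1/N$, so $\|h\|_\infty\le N$ by Lemma 2. Consequently,

$$
u^\top h=\mathbb E[\bar w^\top h]\le\rho+2N^{-4}\cdot\omega N^2.
$$

Since $s\le N$, (8) gives (12). ∎

**Proof of Theorem 4.** Theorem 3(a) and Lemma 3 give

$$
C^*\ge n_K(120d)/12\ge c\,n_K(d)/\log N.
$$

By Theorem 2 and Lemma 3 with $A=120C_0\Lambda$, Algorithm 1 costs at most $C\Lambda^3n_K(120d)$. This is at most $12C\Lambda^3C^*$. It is also at most $C\Lambda^3n_K(d)$. Taking $J=1$ and using Proposition 1 gives the upper bound on $C^*$. ∎

## APPENDIX E: THE SEPARATION

**Proof of Theorem 5.** Let $r=\lfloor1/(100d^2)\rfloor$, $N=2r^2$ and $\tau=-d$. Divide the corpus into $r$ blocks, each consisting of two cells of $r$ items. Column $j$ of $Z$ equals $+1$ on the first cell of block $j$, $-1$ on its second cell, and $0$ elsewhere.

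Let $y=Z\beta$, where $\beta$ has independent uniform signs. This is a model with $m=0$, $K=ZZ^\top$ and margin $d$. Hoeffding's inequality gives (1).

*The cost of Algorithm 1.* For $n\le2r$, an $(n/N)$-sample meets a given cell with probability

$$
\theta\ge1-e^{-n/(2r)}\ge n/(4r).
$$

Whenever both cells of a block are met, spread weight $1/(2r\theta^2)$ equally over the sampled items of each of those cells. Give all other items weight zero. By symmetry, $\mathbb E\,w=u$. Also $Z^\top w=0$, so $\|w\|_K=0$. Hence $\omega(n)\le8r/n^2$.

Take $n=\lceil\sqrt{8rC_0\Lambda/d}\,\rceil$, which is at most $2r$ for small $d$. Theorem 2 gives the stated cost.

*The cost of betting.* Let $P$ be the law of the first $t_0=\lfloor r/2\rfloor$ item–label pairs. Define $Q$ in the same way, except that the first label seen in each new block equals $+1$ with probability $1/2-2d$. Under both laws, this label determines the rest of the block. Then

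$$
\mathrm{KL}(P\|Q)\le-\frac{t_0}2\log(1-16d^2)\le8rd^2\le0.08,
$$

so their total variation distance is at most $0.2$.

Fix a possible history of length at most $t_0$. For an item $i$ in a visited block, let $\pi_i\in\{0,1\}$ indicate whether its implied label is $+1$. For all other items, put $\pi_i=1/2-2d$. At least half the blocks are unvisited, and $Nd\ge2$ for small $d$. Therefore

$$
\sum_i\pi_i\le N/2-Nd\le\lfloor N(1-d)/2\rfloor.
$$

The polytope $\{x\in[0,1]^N:\sum_ix_i\le\lfloor N(1-d)/2\rfloor\}$ has integral vertices. So $\pi$ is an average of indicators of binary corpora with $\mu\le\tau$. All of these corpora agree with the history, because $\pi$ is integral on the observed items. In particular, the history does not force the verdict $1$.

Averaging the one-step supermartingale inequality over these corpora gives the same inequality under $Q$. By Ville's inequality, the process reaches $1/\delta$ by time $t_0$ with $Q$-probability at most $\delta$. Its $P$-probability of doing so is at most $\delta+0.2$.

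The procedure returns $0$ with probability at most $\delta$. Thus $P(T\le t_0)\le0.4$, and

$$
\mathbb E[T]\ge0.6\,(t_0+1)\ge0.3r=\Omega(d^{-2}).\qquad∎
$$
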